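# ON PLUG-IN ESTIMATION OF SHIFT-INVARIANT FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We determine how much the shift invariance of a functional helps a plug-in estimator. Consider densities on $\mathbb R^d$ of smoothness $r$ in $L_2$ and $L_\infty$, and shift-invariant functionals whose $L_2$-derivative is Hölder of index $\alpha\in(0,1]$. Some density estimator gives efficient plug-in estimates, uniformly over these densities and functionals, if and only if $2\alpha(r+\alpha\min(r,1))>d(1+\alpha)$. A kernel estimator does so whenever the condition holds, and attains the best possible plug-in rate when it fails.

*Key words and phrases:* plug-in estimator, kernel estimator, shift invariance, undersmoothing, asymptotic efficiency, minimax lower bound.

**Introduction.** Suppose that a density $f$ on the line has smoothness $r$, and that the $L_2$-derivative of a functional $\Lambda$ is Hölder of index $\alpha\le1$. Goldstein and Khas'minskii [7] proved, under regularity conditions, that substituting an undersmoothed kernel estimate into $\Lambda$ is efficient when $\alpha>1/(2r-1)$. An estimator with a correction term needs only $\alpha>1/(2r)$ [9]. The gap matters most for rough densities, since the first condition cannot be met when $r\le 1$.

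Two of the examples in [7], $\int f^{1+\alpha}$ and $\int f(x-1)f(x+1)\,dx$, have a property that the proof does not use: they are unchanged when $f$ is shifted. We ask how much of the gap this property closes. If $r\le1$, it closes all of it. If $r>1$, the exact condition for one density estimator to be uniformly efficient for the shift-invariant functionals is

$$\alpha>\tfrac14\Big(\sqrt{(2r-1)^2+8}-(2r-1)\Big).\tag{1}$$

This threshold lies strictly between $1/(2r)$ and $1/(2r-1)$. It stays the same if the functionals are required to be invariant under all rearrangements.

The gain arises because the derivative of an invariant functional moves with its argument, and so inherits smoothness from $f$. Most of the work goes into showing that no density estimator can gain more. We treat all dimensions at once.

**1. Assumptions and notation.** We write $|x|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L_2(\mathbb R^d)$, and $g^\wedge$ for the Fourier transform. Fix $L>0$, $0<\alpha\le1$ and $r=p+\gamma$, where $p\ge0$ is an integer and $0<\gamma\le1$. The observations $X_1,\dots,X_n$ are independent with density $f$.

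A1. The density $f$ belongs to the set $\mathcal F$ of all densities in $C^p$ such that, for every partial derivative $\partial$ of order $p$ and all $y$,
$$\|\partial f(\cdot+y)-\partial f\|_q\le L|y|^\gamma,\qquad q=2,\infty .$$

A2. The functional $\Lambda$ belongs to the set $\mathcal A$ of all Fréchet differentiable functionals on $L_2$ whose gradient $T(g)=T(g,\cdot)$ satisfies
$$\|T(0)\|\le1,\qquad \|T(g_1)-T(g_2)\|\le\|g_1-g_2\|^\alpha .$$

We consider three subclasses of $\mathcal A$.

- $\mathcal S$ consists of the shift-invariant functionals: $\Lambda(g(\cdot+y))=\Lambda(g)$ for all $g$ and $y$.
- $\mathcal R\subset\mathcal S$ consists of the functionals that agree on equimeasurable functions. Up to a constant factor and a smooth cutoff in $\|g\|$, an example is $\int(g-u)_+^{1+\alpha}$ with $u>0$.
- $\mathcal P\subset\mathcal S$ consists of the functionals that depend only on $|g^\wedge|$. For $\alpha=1$, a multiple of $\int g(x-1)g(x+1)\,dx$ is an example.

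To each class we attach a number $\mu$:
$$\mu=0\ \text{ for }\mathcal A,\qquad \mu=\min(r,1)\ \text{ for }\mathcal S\text{ and }\mathcal R,\qquad \mu=r\ \text{ for }\mathcal P.$$
Put
$$\kappa=r+\alpha\mu,\qquad \beta_*=\frac{1+\alpha}{2\kappa+d(1+\alpha)},\qquad \psi_n=n^{-\kappa\beta_*}.$$

A density estimator $\tilde f_n$ is any measurable $L_2$-valued function of the sample. Let
$$S_n=\frac1n\sum_{i=1}^nT(f,X_i)-\mathbf E_fT(f,X_1).$$
We call $\tilde f_n$ *efficient on* a set $\mathcal C$ of functionals if
$$n\sup_{\Lambda\in\mathcal C}\,\sup_{f\in\mathcal F}\mathbf E_f\big(\Lambda(\tilde f_n)-\Lambda(f)-S_n\big)^2\to0 .$$
In that case $\sqrt n(\Lambda(\tilde f_n)-\Lambda(f))$ is asymptotically normal, and its mean square tends uniformly to Levit's bound $\operatorname{Var}_fT(f,X_1)$ [12].

The kernel estimator is
$$\hat f_n(x)=\frac1{nb^d}\sum_{i=1}^nK\Big(\frac{X_i-x}b\Big).\tag{2}$$
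Here $K$ is bounded, compactly supported and of integral one, and its moments of orders $1,\dots,\ell-1$ vanish for some integer $\ell>\kappa$. Positive constants $c,C$ may change from line to line and depend only on $r,L,\alpha,d$ and $K$.

**2. Main results.**

**Theorem 1.** *Let $\mathcal C$ be any of the four classes and let $0<b\le1$. For all $\Lambda\in\mathcal C$ and $f\in\mathcal F$,*
$$\mathbf E_f\big(\Lambda(\hat f_n)-\Lambda(f)-S_n\big)^2\le C\big(b^{2\kappa}+(nb^d)^{-1-\alpha}+n^{-1}b^{2\alpha\mu}\big).\tag{3}$$
*In particular, if $\mathcal C\ne\mathcal A$, then $\hat f_n$ is efficient on $\mathcal C$ when*
$$b=n^{-\beta},\qquad \frac1{2\kappa}<\beta<\frac{\alpha}{d(1+\alpha)}.\tag{4}$$

In the remaining results, $\mathcal C$ is one of $\mathcal A,\mathcal S,\mathcal P$. When $d=1$ and $r>1$, it may also be $\mathcal R$.

**Theorem 2.** *As $n\to\infty$,*
$$\inf_{\tilde f_n}\ \sup_{\Lambda\in\mathcal C}\ \sup_{f\in\mathcal F}\mathbf E_f\big(\Lambda(\tilde f_n)-\Lambda(f)\big)^2\asymp n^{-1}+\psi_n^2 ,$$
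*and this order is attained by (2) with $b=n^{-\beta_*}$. If $\mu=r$, the order cannot be improved even by arbitrary estimators chosen separately for each $\Lambda$.*

**Theorem 3.** *Let $\mathcal C\ne\mathcal A$. A density estimator efficient on $\mathcal C$ exists if and only if*
$$2\alpha\kappa>d(1+\alpha).\tag{5}$$
*Suppose that (5) fails and $\alpha<1$. Then for every sequence $\tilde f_n$ there is one $\Lambda\in\mathcal C$, independent of $n$, such that $\tilde f_n$ is not efficient on $\{\Lambda\}$ and*
$$\limsup_{n\to\infty}\ \psi_n^{-2}\sup_{f\in\mathcal F}\mathbf E_f\big(\Lambda(\tilde f_n)-\Lambda(f)\big)^2>0 .$$

For $\mathcal S$ with $d=1$, condition (5) is $\alpha>1/(2r)$ if $r\le1$, and is (1) if $r>1$. The next result says exactly when undersmoothing can be avoided.

**Corollary 1.** *Let $\mathcal C\neq\mathcal A$. There is an estimator that is efficient on $\mathcal C$ and also satisfies*
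$$\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f_n-f\|^2=O(n^{-2r/(2r+d)})$$
*if and only if $\alpha\mu>d/2$. In that case (2) with $b=n^{-1/(2r+d)}$ is such an estimator.*

We derive these results from three lemmas. Let $\Pi_\lambda$ be the orthogonal projection of $L_2$ onto the frequencies $|\xi|>\lambda$.

**Lemma 1.** *For $f\in\mathcal F$ and $\Lambda$ in any of the four classes, $\|f\|_\infty$, $\|f\|$ and $\|T(f)\|$ are at most $C$. Moreover, for $\lambda\ge1$,*
$$\|\Pi_\lambda f\|\le C\lambda^{-r},\qquad \|\Pi_\lambda T(f)\|\le C\lambda^{-\alpha\mu}.$$

Call a functional $F$ *regular* if it is Fréchet differentiable on $L_2$ and of class $C^2$ on every finite-dimensional affine subspace. Say that a regular $F$ has *scale* $\delta\le1$ if it has the invariance that defines $\mathcal C$ and, for all $g$ and $v$,
$$|F(g)|\le C\delta^{1+\alpha},\qquad |F'(g)v|\le C\delta^\alpha\|v\|,\qquad |F''(g)[v,v]|\le C\delta^{\alpha-1}\|v\|^2 .$$
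Restricting $F$ to affine planes and using the symmetry of the Hessian gives
$$\|\nabla F(g_1)-\nabla F(g_2)\|\le C\min\big(\delta^\alpha,\ \delta^{\alpha-1}\|g_1-g_2\|\big)\le C\|g_1-g_2\|^\alpha .\tag{6}$$
Thus $cF\in\mathcal C$.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $n$ be large, and let $k$ be an integer with*
$$C_1n^{1/(2r+d)}\le k\le\min(n^{1/(2r)},n^{1/d}).$$
*For every $\tilde f_n$, at least one of the following holds.*

(I) *There are $f\in\mathcal F$ and $G$ of scale $\delta=(k^d/n)^{1/2}$ such that*
$$\mathbf P_f\big\{|G(\tilde f_n)-G(f)|\ge c\delta^{1+\alpha},\ \ \|\tilde f_n-f\|\ge c\delta\big\}\ge1/3 .$$

(II) *There are $f\in\mathcal F$ and $F$ of scale $k^{-\mu}$ such that*
$$\mathbf P_f\big\{|F(\tilde f_n)-F(f)|\ge ck^{-\kappa}\big\}\ge1/3 .$$

**Lemma 3.** *Let $\mu=r$. For large $n$ there is a functional $F$ of scale $\delta\asymp n^{-r/(2r+d)}$ such that every real-valued estimator $\hat F$ satisfies*
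$$\sup_{f\in\mathcal F}\mathbf P_f\{|\hat F-F(f)|\ge\delta^{1+\alpha}\}\ge1/64 .$$

*Proof of Theorem 1.* Put
$$B=\mathbf E_f\hat f_n-f,\qquad W(x)=\int K(u)T(f,x-bu)\,du-T(f,x).$$
By A2,
$$\Lambda(\hat f_n)-\Lambda(f)-S_n=\langle T(f),B\rangle+\frac1n\sum_{i=1}^n\big(W(X_i)-\mathbf E_fW(X_1)\big)+R_n,\tag{7}$$
where $|R_n|\le\|\hat f_n-f\|^{1+\alpha}$.

Divide the frequencies into the block $|\xi|\le1$, numbered $0$, and the blocks $2^{j-1}<|\xi|\le2^j$, $j\ge1$. On block $j$ the moment conditions give $|1-K^\wedge(\pm b\xi)|\le C\min(1,(b2^j)^\ell)$. Also,
$$\sum_{j\ge0}\min(1,(b2^j)^\ell)\,2^{-js}\le C_sb^s,\qquad 0<s<\ell .$$
Apply Lemma 1 and Plancherel's identity block by block, with $s=r$, $s=\kappa$ and $s=\alpha\mu$. We obtain
$$\|B\|\le Cb^r,\qquad|\langle T(f),B\rangle|\le Cb^\kappa,\qquad\|W\|\le Cb^{\alpha\mu}.$$
(The last bound is immediate if $\mu=0$.) Since $f$ is bounded, the middle term of (7) has variance at most $Cb^{2\alpha\mu}/n$.

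Next, $\hat f_n-\mathbf E_f\hat f_n=n^{-1}\sum\varepsilon_i$, where the $\varepsilon_i$ are independent and centered, and $\|\varepsilon_i\|^2\le Cb^{-d}$. In the expansion of $\mathbf E\|\sum\varepsilon_i\|^4$, every term with an unrepeated index vanishes, leaving at most $3n^2$ terms. Hence $\mathbf E\|\hat f_n-\mathbf E_f\hat f_n\|^4\le C(nb^d)^{-2}$, and
$$\mathbf E_f\|\hat f_n-f\|^{2+2\alpha}\le C\big(b^{2r(1+\alpha)}+(nb^d)^{-1-\alpha}\big).\tag{8}$$
As $\kappa\le r(1+\alpha)$, this proves (3). Under (4) with $\mu>0$, all three terms in (3) are $o(1/n)$. ∎

*Proof of Theorem 2.* The upper bound follows from (3) and $\mathbf E_fS_n^2\le C/n$.

The functional $c\|g\|^{1+\alpha}$ lies in all four classes. Take a smooth, compactly supported density $f$ satisfying A1 with constant $L/2$. Take a smooth $w$, compactly supported in $\{f>0\}$, with $\int w=0$ and $\langle f,w\rangle\ne0$. The samples from $f$ and $f+n^{-1/2}w$ have bounded Kullback divergence, while the values of the functional differ by order $n^{-1/2}$. The two-point bound [16, Theorem 2.2] therefore gives risk at least $c/n$ for every estimator.

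Condition (5) is equivalent to $\psi_n=o(n^{-1/2})$, so it remains to consider the case where (5) fails. We claim that then, for large $n$ and every $\tilde f_n$, there are $f_n^*\in\mathcal F$ and $F_n$ of some scale $\delta_n$ such that
$$\mathbf P_{f_n^*}\big\{|F_n(\tilde f_n)-F_n(f_n^*)|\ge c\psi_n\big\}\ge1/65,\tag{9}$$
with $\delta_n\to0$ if $\mathcal C\ne\mathcal A$.

If $\mu=r$, then $\psi_n=n^{-r(1+\alpha)/(2r+d)}$ and the claim follows from Lemma 3. That lemma also gives the last assertion of the theorem.

If $\mu<r$, then
$$\frac1{2r+d}<\beta_*\le\frac1{2\kappa}\le\frac1{2r},\qquad\beta_*<\frac1d .$$
So Lemma 2 applies with $k=\lfloor n^{\beta_*}\rfloor$. For this $k$, both $(k^d/n)^{(1+\alpha)/2}$ and $k^{-\kappa}$ are of order $\psi_n$. This proves (9), and with it the theorem. ∎

*Proof of Theorem 3.* Under (5), the interval in (4) is nonempty, and Theorem 1 applies.

Suppose that (5) fails, so that $\psi_n\ge n^{-1/2}$. For the functional $cF_n\in\mathcal C$ in (9), the mean square error at $f_n^*$ is at least $c/n$. On the other hand, its linear term satisfies $n\mathbf E S_n^2\le C\delta_n^{2\alpha}\to0$. Thus $\tilde f_n$ is not efficient on $\mathcal C$.

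Now let $\alpha<1$. Choose $n_1<n_2<\cdots$ with $\delta_{n_{i+1}}\le\delta_{n_i}/2$. For a sequence of signs $\epsilon=(\epsilon_i)$, put $\Lambda_\epsilon=c\sum_i\epsilon_iF_{n_i}$. This series and the series of gradients converge uniformly. Since $0<\alpha<1$,
$$\sum_i\min(\delta_{n_i}^\alpha,\ \delta_{n_i}^{\alpha-1}t)\le Ct^\alpha\qquad(t>0).$$
By (6), $\Lambda_\epsilon\in\mathcal C$ for a suitable $c$. Its gradient has norm at most $C\delta_{n_1}^\alpha$ everywhere.

Changing $\epsilon_i$ changes the error $\Lambda_\epsilon(\tilde f_{n_i})-\Lambda_\epsilon(f^*_{n_i})$ by a fixed multiple of the error in (9). On the event in (9), at least one of the two values therefore has modulus at least $c\psi_{n_i}$. Let $\pi_i(\epsilon)$ be the probability under $f^*_{n_i}$ that the error of $\Lambda_\epsilon$ is this large. For independent uniform signs, $\mathbf E\pi_i\ge1/130$. By Fatou's lemma applied to $1-\pi_i$, some $\epsilon$ has $\limsup_i\pi_i(\epsilon)\ge1/130$.

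For this $\epsilon$, the upper limit in the theorem is at least a constant $c$ that does not depend on $n_1$. Efficiency on $\{\Lambda_\epsilon\}$ would bound the same limit by $C\delta_{n_1}^{2\alpha}$. Taking $n_1$ large excludes this. ∎

*Proof of Corollary 1.* If $\alpha\mu>d/2$, then also $\alpha r>d/2$, and $\beta=1/(2r+d)$ satisfies (4). The bound on the $L_2$-risk follows from (8).

Conversely, let $\alpha\mu\le d/2$ and let $\tilde f_n$ have the stated $L_2$-risk. Take $k=\lceil An^{1/(2r+d)}\rceil$ in Lemma 2, with $A$ so large that Markov's inequality excludes (I). Then (II) holds for all large $n$. Its functional has scale tending to zero, and $k^{-\kappa}$ is at least a fixed multiple of $n^{-1/2}$. As in the proof of Theorem 3, this contradicts efficiency on $\mathcal C$. ∎

*Proof of Lemma 1.* By Taylor's formula and A1, $f$ differs uniformly by at most $C$ from $\int K(u)f(\cdot+u)\,du$, which is bounded by $\|K\|_\infty$. This bounds $\|f\|_\infty$ and $\|f\|$, and A2 then bounds $\|T(f)\|$.

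If $\lambda<|\xi|\le2\lambda$, some coordinate satisfies $\lambda<|\xi_i|\le2\lambda$, and then $|\exp(\mathrm i\xi_i/\lambda)-1|\ge c$. Apply Plancherel's identity to A1, with the derivative $\partial_i^p$ and the shift $e_i/\lambda$, for each $i$. The part of $f$ in this frequency shell then has norm at most $C\lambda^{-r}$. Summing over dyadic shells gives $\|\Pi_\lambda f\|\le C\lambda^{-r}$. If $r>1$, it follows that $\|\nabla f\|\le C$. In all cases, therefore,
$$\|f(\cdot+y)-f\|\le C|y|^{\min(r,1)} .$$

Let $U$ be an orthogonal operator on $L_2$ with $\Lambda\circ U=\Lambda$. Differentiation gives $T(Uf)=UT(f)$, so
$$\|UT(f)-T(f)\|\le\|Uf-f\|^\alpha .\tag{10}$$
For $\Lambda\in\mathcal S$, let $U$ be a shift. Then (10) gives
$$\|T(f,\cdot+y)-T(f)\|\le C|y|^{\alpha\min(r,1)},$$
and the shell argument, without derivatives, bounds $\|\Pi_\lambda T(f)\|$. For $\Lambda\in\mathcal P$, take $U=I-2\Pi_\lambda$. Then (10) gives $\|\Pi_\lambda T(f)\|\le\|\Pi_\lambda f\|^\alpha$. For $\mathcal A$, the bound on $\|T(f)\|$ suffices. ∎

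For Lemmas 2 and 3 we need invariant functionals that act as coordinates on a cube of densities. Write
$$m=k^d,\qquad\Omega=\{-1,1\}^m,\qquad H=k^{-\mu}m^{-1/2}.$$

**Proposition 1.** *There is a density $f_0$ such that, for every large integer $k$, there are densities $f_\omega\in\mathcal F$, $\omega\in\Omega$, and regular functionals $Y_1,\dots,Y_m$ having the invariance of $\mathcal C$, with the following properties.*

(a) $\displaystyle\int(f_\omega-f_0)^2/f_0\le Ck^{-2r}$.

(b) $c_1k^{-r}m^{-1/2}\le\omega_jY_j(f_\omega)\le Ck^{-r}m^{-1/2}$, *where $c_1>0$ is a constant.*

(c) *For all $g,v\in L_2$ there are numbers $v_j\ge0$ with $\sum v_j^2\le C\|v\|^2$ and*
$$|Y_j(g)|\le CH,\qquad|Y_j'(g)v|\le Cv_j,\qquad|Y_j''(g)[v,v]|\le Cv_j^2/H .$$

*If $\mu=r$, then in addition $|Y_j|\le a$ and $Y_j(f_\omega)=a\omega_j$ for some $a\asymp H$.*

*Proof.* It is enough to construct nonnegative functions $f_0,f_\omega$ with a common positive integral that satisfy A1 with some constant independent of $k$ and $\omega$. Indeed, the map $g\mapsto\lambda^dg(\lambda\,\cdot)/\int f_0$, with a fixed small $\lambda$, sends them into $\mathcal F$. Composing the $Y_j$ with its inverse preserves the invariances and, up to constants, (a)–(c).

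In each construction below, $f_0$ is a Schwartz function. The derivatives of $f_\omega-f_0$ of order $i\le p+1$ are bounded by $Ck^{i-r}$ in $L_2$ and $L_\infty$. This gives A1 with a fixed constant, because $\min(k^{-\gamma},k^{1-\gamma}|y|)\le|y|^\gamma$.

*The class $\mathcal S$ with $r>1$, and the class $\mathcal R$.* Let $\phi\in C_c^\infty(-3,3)$ be even and nondecreasing on the negative half-line, with $\phi(t)=t+3$ on $J=(-2,-1)$. Let $\rho\in C_c^\infty(-4,4)$ be nonnegative and equal to one on $[-3,3]$. Put $z_i=20(i-1)e_1$ and
$$\phi_i(x)=\phi(x_i)\prod_{l\ne i}\rho(x_l),\qquad f_0(x)=\sum_{i=1}^d\phi_i(x-z_i).$$
Divide $J^d$ into $m$ cubes $J_j=s_j+k^{-1}(0,1)^d$. Fix a nonnegative $\Phi\in C_c^\infty((0,1)^d)$ of integral one, and set
$$w_j(x)=(\partial_1\Phi)(k(x-s_j)),\qquad f_\omega=f_0+k^{-r}\sum_j\omega_jw_j .$$
The $w_j$ have integral zero and disjoint supports, and $f_0\ge1$ on $J^d$. Thus $f_\omega\ge0$ for large $k$, the functions $f_\omega$ and $f_0$ are positive on the same set, and (a) and the derivative bounds hold.

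For $g\in L_2$, write $\mathbf g(x)=(g(x+z_1),\dots,g(x+z_d))$. With $u_j=s_j+(3,\dots,3)$, define
$$N_j(g)=m\int\Phi\big(k(\mathbf g(x)-u_j)\big)\,dx,\qquad Y_j=H\,\eta(N_j-2^d),$$
where $\eta\in C_c^\infty(-2,2)$ and $\eta(t)=t$ for $|t|\le1$. As a function of $\mathbf g(x)$, the integrand is smooth and compactly supported away from the origin. Hence $N_j$ is regular, by Taylor's formula and dominated convergence. It is shift-invariant, and for $d=1$ it is rearrangement-invariant.

To verify (c), let $A_j=\{x:\mathbf g(x)\in u_j+k^{-1}(0,1)^d\}$ and
$$v_j^2=\int_{A_j}\sum_{i=1}^dv(x+z_i)^2\,dx .$$
The sets $A_j$ are disjoint, so $\sum v_j^2\le d\|v\|^2$. A nonnegative function with bounded second derivatives satisfies $|\nabla\Phi|^2\le C\Phi$. Since $H^{-2}=mk^2$, the Cauchy–Schwarz inequality gives
$$|N_j'(g)v|^2\le CH^{-2}N_j(g)\,v_j^2,\qquad|N_j''(g)[v,v]|\le CH^{-2}v_j^2 .$$
The derivatives of $\eta$ contribute only where $N_j\le2^d+2$, so (c) follows from the chain rule.

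To verify (b), suppose that all coordinates of $\mathbf f_\omega(x)$ are positive. Then both $x$ and $x+z_d$ lie in $\bigcup_i(z_i+(-4,4)^d)$, which forces $|x|<4$. Next, $\phi_i(x)>0$ for every $i$, which forces $|x|<3$. At such points
$$\mathbf f_\omega(x)=(\phi(x_1),\dots,\phi(x_d))+k^{-r}\sum_j\omega_jw_j(x)\,e_1 .$$
On $J_j$, with $y=k(x-s_j)$ and $\tau=k^{1-r}$, we therefore have
$$k(\mathbf f_\omega(x)-u_j)=y+\tau\omega_j\,\partial_1\Phi(y)\,e_1 .$$
Because $r>1$, we have $\tau\to0$, and for large $k$ the right side stays in $(0,1)^d$. So only $J_j$ and its $2^d-1$ reflections in the coordinate hyperplanes contribute to $N_j(f_\omega)$. Each reflection contributes one. Hence
$$N_j(f_\omega)=2^d-1+\int\Phi\big(y+\tau\omega_j\partial_1\Phi(y)e_1\big)\,dy=2^d+\tau\omega_j\int(\partial_1\Phi)^2+O(\tau^2).$$
Since $H\tau=k^{-r}m^{-1/2}$, this proves (b).

*The class $\mathcal A$.* Use the same $f_\omega$, now for any $r>0$, and put
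$$Y_j(g)=H\,\eta\Big(\frac{\langle g-f_0,w_j\rangle}{H\|w_j\|}\Big).$$
Then (b) follows from $\|w_j\|\asymp m^{-1/2}$, and (c) holds with $v_j=|\langle v,w_j\rangle|/\|w_j\|$.

*The class $\mathcal P$, and the class $\mathcal S$ with $r\le1$.* Here $\mu=r$. Take a nonzero Schwartz function $f_0\ge0$ with $f_0^\wedge$ supported in $\{|\xi|<1/2\}$. Enumerate $\{k+1,\dots,2k\}^d$ as $\nu_1,\dots,\nu_m$. For each $\omega$ there are signs such that
$$t_\omega(x)=\sum_{j:\,\omega_j=1}\pm\cos(\nu_j\cdot x)\qquad\text{satisfies}\qquad\|t_\omega\|_\infty\le C\sqrt m .$$
Indeed, Spencer's theorem [15] states that for every $N\times N$ matrix $M$ with entries in $[-1,1]$, some sign vector $\epsilon$ satisfies $\max_i|(M\epsilon)_i|\le C\sqrt N$. Apply it to the values of these cosines on the uniform grid of $N=(13dk)^d$ points in $[0,2\pi)^d$, adding zero columns. By Bernstein's inequality, $\|t_\omega\|_\infty$ is at most twice the maximum on the grid.

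Put $f_\omega=f_0(1+Ht_\omega)$. This function is nonnegative for large $k$ and has the same integral as $f_0$. Property (a) follows from $H\|t_\omega\|_\infty\le Ck^{-r}$. The derivative bounds follow from Bernstein's inequality and Leibniz's rule.

Let $V_j$ be the projection onto the frequencies within distance $1/2$ of $\pm\nu_j$, and let $a=H\|f_0\|/\sqrt2$. These projections are mutually orthogonal, and $\|V_jf_\omega\|$ equals $a$ or $0$ according as $\omega_j=1$ or $-1$. Choose a smooth $\zeta$ with $|\zeta|\le1$, $\zeta(0)=-1$ and $\zeta=1$ on $[1,\infty)$. Put
$$Y_j(g)=a\,\zeta(\|V_jg\|^2/a^2).$$
This functional depends only on $|g^\wedge|$, and $Y_j(f_\omega)=a\omega_j$. Its derivatives vanish unless $\|V_jg\|\le a$, so (c) holds with $v_j=\|V_jv\|$. ∎

Both remaining proofs use one information inequality. Draw $\omega$ uniformly from a subset of $\Omega$. Let $\mathbf P$ be the joint law of $\omega$ and a sample from $f_\omega$, and let $\mathbf Q$ be the joint law of $\omega$ and an independent sample from $f_0$. By (a), their Kullback divergence is at most $Cnk^{-2r}$. Data processing then gives, for every event $E$,
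$$\mathbf P(E)\log\frac1{\mathbf Q(E)}\le Cnk^{-2r}+\log2 .\tag{11}$$

*Proof of Lemma 2.* Let $\omega$ be uniform on $\Omega$. Write $Y=(Y_1,\dots,Y_m)$, let $|\cdot|_2$ be the Euclidean norm, and put $\sigma=c_0(m/n)^{1/2}$ for a small constant $c_0$. Consider the event
$$E=\Big\{|Y(\tilde f_n)|_2\le\sigma,\quad\sum_j\omega_jY_j(\tilde f_n)\ge\tfrac12c_1m^{1/2}k^{-r}\Big\}.$$
Under $\mathbf Q$, the signs are independent of $\tilde f_n$. Hoeffding's inequality gives
$$\mathbf Q(E)\le\exp\big(-c_1^2nk^{-2r}/(8c_0^2)\big).$$
Since $nk^{-2r}\ge1$, we can fix $c_0$ so that (11) implies $\mathbf P(E)\le1/3$. Consequently, for some $\omega$, one of the two inequalities defining $E$ fails with $\mathbf P_{f_\omega}$-probability at least $1/3$.

Suppose that it is the first. By (b), $|Y(f_\omega)|_2\le Ck^{-r}$, which is at most $\sigma/2$ if $C_1$ is large enough. By (c), $Y$ is Lipschitz with constant $C$, and $D=|Y|_2^2$ satisfies
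$$|D'(g)v|\le C\sqrt{D(g)}\,\|v\|,\qquad|D''(g)[v,v]|\le C\|v\|^2 .$$
Let $\chi$ be smooth, zero on $[0,1/4]$ and one on $[1,\infty)$. Then $G=\sigma^{1+\alpha}\chi(D/\sigma^2)$ has scale $(m/n)^{1/2}$, and $G(f_\omega)=0$. Whenever $|Y(\tilde f_n)|_2>\sigma$, we have $G(\tilde f_n)=\sigma^{1+\alpha}$ and $\|\tilde f_n-f_\omega\|\ge c\sigma$. This is (I).

Suppose that it is the second, and put
$$F=k^{-\alpha\mu}m^{-1/2}\sum_j\omega_jY_j .$$
By (c), $F$ has scale $k^{-\mu}$. By (b), $F(f_\omega)\ge c_1k^{-\kappa}$. Failure of the second inequality means $F(\tilde f_n)<c_1k^{-\kappa}/2$. This is (II). ∎

*Proof of Lemma 3.* Put $k=\lceil C_2n^{1/(2r+d)}\rceil$ and $\delta=k^{-r}$. By the Varshamov–Gilbert bound [16, Lemma 2.9], there is a set $\Omega'\subset\Omega$ of at least $2^{m/8}$ points at mutual Hamming distances at least $m/8$. Define
$$D_\omega=\frac1m\sum_j\Big(1-\frac{\omega_jY_j}a\Big).$$
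All summands are nonnegative, $D_\omega(f_\omega)=0$, and $D_\omega+D_{\omega'}\ge1/4$ for distinct $\omega,\omega'\in\Omega'$. By (c),
$$|D_\omega'(g)v|\le C\|v\|/\delta,\qquad|D_\omega''(g)[v,v]|\le C\|v\|^2/\delta^2 .$$
Take a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/10,\infty)$. The functionals $\chi(D_\omega)$, $\omega\in\Omega'$, have disjoint closed supports. Hence each of
$$F_j=\delta^{1+\alpha}\sum_{\omega\in\Omega'}\omega_j\,\chi(D_\omega),\qquad j=1,\dots,m,$$
has scale $\delta$, and $F_j(f_\omega)=\delta^{1+\alpha}\omega_j$ for $\omega\in\Omega'$.

Suppose that every $F_j$ has an estimator violating the assertion. Under each $f_\omega$ with $\omega\in\Omega'$, the signs of these estimators disagree with $\omega$ in at most $m/64$ places on average. With probability at least $3/4$ they disagree in fewer than $m/16$ places, and then the nearest point of $\Omega'$ is $\omega$.

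Let $\omega$ be uniform on $\Omega'$, and let $E$ be the event of correct recovery. Then $\mathbf Q(E)\le2^{-m/8}$, and (11) gives
$$\tfrac3{32}\,m\log2\le C\,C_2^{-(2r+d)}m+\log2 .$$
This is false when $C_2$ and $n$ are large. ∎

**3. Discussion.** We compare the results first with [7] and [9], and then with later work.

For $d=1$, the bandwidth range in [7] is $1/(2r)<\beta<\alpha/(1+\alpha)$. Invariance lowers its left end to $1/(2\kappa)$, provided the kernel has enough vanishing moments. By (10), it also implies the equicontinuity of $T(f,\cdot)$ that is assumed there. Theorem 2 for $\mathcal A$ shows that some additional structure is needed: without it, the rate $n^{-1/2}$ is possible exactly when $\alpha(2r-1)\ge1$. The earlier results of Goldstein and Messer [8] concern the order of the risk when $\alpha=1$.

The correction method of Khas'minskii and Ibragimov [9] gives an efficient estimator of each $\Lambda\in\mathcal A$ when $\alpha>d/(2r)$. To see this in our setting, compute (2) from the first $n'=\lceil n/\log n\rceil$ observations, with $b=(n')^{-1/(2r+d)}$, and call it $\hat f$. Then use
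$$\Lambda(\hat f)-\langle T(\hat f),\hat f\rangle+\frac1{n-n'}\sum_{i>n'}T(\hat f,X_i).$$
By A2 and (8), its error differs from $S_n$ by $o(n^{-1/2})$ in mean square norm. So for $r>1$, whenever $\alpha>d/(2r)$ and (5) fails, every shift-invariant functional can be estimated efficiently, but no density estimator is efficient on $\mathcal S$. For $\alpha=1$ the conditions are particularly simple.

| Goal | Exact condition |
|---|---|
| One plug-in estimator with rate $n^{-1/2}$ on $\mathcal A$ | $r\ge d$ |
| One plug-in estimator efficient on $\mathcal S$ | $r>\max(d-1,\,d/2)$ |
| One plug-in estimator efficient on $\mathcal P$ | $r>d/2$ |

Thus, for $d\ge2$, shift invariance lowers the critical smoothness by exactly one derivative.

It is known that the kernel bias of a linear functional is governed by the sum of the smoothness of the density and that of the influence function. See Bickel and Ritov [2] and Ichimura and Newey [10], and the related small bias property of Newey, Hsieh and Robins [14]. Giné and Nickl [6] and Cattaneo and Jansson [3] use this for $\int f^2$. In those works the smoothness of the influence function is assumed or read from a formula; here it follows from (10). Bickel and Ritov [2] also introduced the question of whether a rate-optimal estimator can be plugged in efficiently. Corollary 1 answers it for our nonlinear classes. Cho et al. [4] give sufficient conditions for one estimator to be efficient for many functionals.

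For $\mathcal A$, Lemma 2 is a version in probability of the trade-off between integrated bias and variance, which Derumigny and Schmidt-Hieber [5] established in white noise. The coding argument of Lemma 3 follows the lower bounds for Gaussian models of Nemirovski [13] and Koltchinskii and Zhilova [11]. The functionals in those lower bounds are not shift-invariant. Proposition 1 supplies invariant ones. For $\mathcal S$ with $r>1$, they are built from integrals $\int\Phi(f(x+z_1),\dots,f(x+z_d))\,dx$, the same type as the lagged example of [7].

Our lower bounds concern the worst functional in a class. Particular functionals can be easier: $\int f^2$ on the line has an efficient estimator for $r>1/4$ [1]. We have proved sharpness for $\mathcal R$ only when $d=1$ and $r>1$, and the single-functional assertion of Theorem 3 only when $\alpha<1$. Finally, $\int|g|^{1+\alpha}$ with $\alpha<1$ is not finite on all of $L_2(\mathbb R^d)$, so A2 covers it only after the integrand is modified near zero.

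#### REFERENCES

1. Bickel P. J., Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. — Sankhyā, Ser. A, 1988, v. 50, p. 381–393.
2. Bickel P. J., Ritov Y. Nonparametric estimators which can be "plugged-in". — Ann. Statist., 2003, v. 31, p. 1033–1053.
3. Cattaneo M. D., Jansson M. Average density estimators: efficiency and bootstrap consistency. — arXiv:1904.09372.
4. Cho B., Mukhin Y., Gan K., Malenica I. Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. — Proc. 41st Int. Conf. on Machine Learning, PMLR 235, 2024.
5. Derumigny A., Schmidt-Hieber J. On lower bounds for the bias-variance trade-off. — Ann. Statist., 2023, v. 51; arXiv:2006.00278.
6. Giné E., Nickl R. A simple adaptive estimator of the integrated square of a density. — Bernoulli, 2008, v. 14, p. 47–61.
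7. Goldstein L., Khas'minskii R. On efficient estimation of smooth functionals. — Teor. Veroyatnost. i Primenen., 1995, v. 40.
8. Goldstein L., Messer K. Optimal plug-in estimators for nonparametric functional estimation. — Ann. Statist., 1992, v. 20, p. 1306–1328.
9. Has'minskii R. Z., Ibragimov I. A. On the nonparametric estimation of functionals. — In: Proc. Second Prague Symp. on Asymptotic Statistics. Amsterdam: North-Holland, 1979, p. 41–51.
10. Ichimura H., Newey W. K. The influence function of semiparametric estimators. — arXiv:1508.01378.
11. Koltchinskii V., Zhilova M. Efficient estimation of smooth functionals in Gaussian shift models. — Ann. Inst. H. Poincaré Probab. Statist., 2021, v. 57; arXiv:1810.02767.
12. Levit B. On optimality of some statistical estimators. — In: Proc. Prague Symp. on Asymptotic Statistics, v. 2. Prague: Charles Univ., 1974, p. 215–238.
13. Nemirovski A. Topics in non-parametric statistics. — In: Lecture Notes in Math., v. 1738. Berlin: Springer, 2000.
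14. Newey W. K., Hsieh F., Robins J. M. Twicing kernels and a small bias property of semiparametric estimators. — Econometrica, 2004, v. 72, p. 947–962.
15. Spencer J. Six standard deviations suffice. — Trans. Amer. Math. Soc., 1985, v. 289, p. 679–706.
16. Tsybakov A. B. Introduction to Nonparametric Estimation. New York: Springer, 2009.
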